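# A Short Proof of the Pocket Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gallant's pocket convergence theorem says that the pocket algorithm, run long enough on a finite training set, holds optimal weights with probability arbitrarily close to 1. This paper proves the theorem from first principles in about a page. The proof offers 1) *economy*: it calls on no earlier theorem about perceptrons, and the cycling theorem is neither used nor reproved; 2) *generality*: one argument covers real-valued inputs, with or without the ratchet; and 3) *a stronger conclusion*: with probability 1 the pocket weights eventually become optimal and stay optimal, and the chance of failure has an explicit bound.**

## I. Introduction

Perceptron learning [2] does not settle down on nonseparable data. Gallant's pocket algorithm [1] responds by saving the weights that have made the longest run of correct classifications. Its justification is the pocket convergence theorem [1, Theorem 1].

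The proof in [1] starts from the perceptron cycling theorem [3], [4], which says that the weights stay bounded and which has a substantial proof of its own. For rational inputs, boundedness leaves finitely many reachable weight vectors. The perceptron convergence theorem is then used to show that optimal vectors are visited with positive frequency. Finally, the distributions of longest runs are compared asymptotically.

The closest later work is by Muselli, who reported errors in the original argument and gave a corrected formulation and proof [5]. He then extended the theorem to real inputs and showed that the ratchet version reaches optimal weights after finitely many iterations [6].¹

The proof given here dispenses with three ingredients:

- *Bounded weights:* It is enough that the current weights misclassify no example by a large amount. Such weights, however long, are a bounded number of corrections away from optimal ones. All other weights shrink on average.
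- *Visit frequencies:* One telescoping sum bounds the wait for a long run by optimal weights. No Markov chain theory or law of large numbers is needed.
- *Longest-run distributions:* A union bound rules out long runs by nonoptimal weights.

Section II fixes notation, and Section III states the algorithm and the theorem. Sections IV and V record by-products for linear machines and for convergence rates. Section VI identifies the borrowed ideas. The complete proof is in the Appendix.

¹My account of [5] and [6] rests on their abstracts, so the step-by-step comparison is with [1] only.

## II. Basic Definitions

The training set is a finite list of real vectors $E^1,\dots,E^K$, each with bias input $E^k_0=1$, and responses $C^k=\pm1$. Repeated and contradictory examples are allowed.

Let $D$ be the set of signed examples $x=C^kE^k$. A weight vector $w$ classifies $x$ *correctly* if $w\cdot x>0$. Multiplying all examples by one positive constant rescales the weights and changes no decision of the algorithm. It will therefore be assumed that

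$$\|x\|\le 1\qquad\text{for all }x\in D.$$

Iteration $t$ uses a random example $X_t\in D$. The draws are independent and identically distributed, and each member of $D$ has probability at least $\rho>0$. For uniform selection from the list, take $\rho=1/K$.

The *accuracy* of $w$ is

$$A(w)=\Pr\{w\cdot X_1>0\}.$$

Under uniform selection this is the fraction of the list that $w$ classifies correctly. Accuracy takes finitely many values, among them $A(0)=0$ and $A(x)>0$ for $x\in D$. Let $\alpha$ be the largest value and $\beta$ the second largest, so that $0\le\beta<\alpha\le1$. Weights of accuracy $\alpha$ are *optimal*.

## III. Single-Cell Models

### A. The Pocket Algorithm with and without Ratchet

*1) Applicability:* Any finite training set, separable or not. The version without ratchet stores no examples, and is the algorithm for "∞ training data" in [1].

*2) Algorithm:* See Fig. 1.² Write $\pi_t$ and $W_t$ for the perceptron and pocket weights after $t$ iterations.

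> Start with $\pi=W=0$ and $\mathrm{run}_\pi=\mathrm{run}_W=0$. For $t=1,2,\dots$, draw $X_t$ and do one of the following.
>
> - If $\pi\cdot X_t\le0$, add $X_t$ to $\pi$ and set $\mathrm{run}_\pi=0$.
> - Otherwise add 1 to $\mathrm{run}_\pi$. If now $\mathrm{run}_\pi>\mathrm{run}_W$ (and, when the ratchet is used, $A(\pi)>A(W)$), set $W=\pi$ and $\mathrm{run}_W=\mathrm{run}_\pi$.

Fig. 1. The two versions of the pocket algorithm.

²Step 3B in Figs. 1 and 3 of [1] resets $\mathrm{run}_W$. The description and the worked example there show that $\mathrm{run}_\pi$ is meant. The ratchet version in [1] also halts once $A(W)=1$. This does not affect the output, because the ratchet would never replace such weights.

*3) Theory:*

**Theorem 1:** For either version of the algorithm, any finite training set, and any $P<1$, there is an $N$ such that

$$\Pr\{W_n\text{ is optimal for every }n\ge N\}>P.$$

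*Proof:* The Appendix gives the argument in full.

*4) Comments:*

- Gallant's statement is that $\Pr\{W_n\text{ is optimal}\}>P$ for each $n\ge N$ separately. It follows at once.
- Letting $P\to1$ shows that, with probability 1, the pocket is nonoptimal at only finitely many iterations. For the ratchet version this is Muselli's result [6]. Here it holds without the ratchet as well.

## IV. Linear Machines

*1) Applicability:* Classification into one of $c\ge2$ classes. An extension of Theorem 1 to this setting is stated without proof in [1].

*2) Algorithm:* After a mistake on an example $E$ of class $i$, add $E$ to the weights of cell $i$ and subtract it from those of the rival cell with the largest weighted sum. Break ties by index. (Other choices of rival, which [1] permits, are not treated here.)

*3) Theory:* The conclusion of Theorem 1 holds for this algorithm. Following Kesler's construction [7], stack the $c$ weight vectors into one vector $w$. For each example $E$ of class $i$ and each $j\ne i$, let $x^j$ have $E$ in block $i$, $-E$ in block $j$, and zeros elsewhere. Scale all these vectors by a common factor to have length at most 1.

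The example is classified correctly exactly when $\min_j w\cdot x^j>0$, and a mistake adds a minimizing $x^j$ to $w$. In the Appendix, impose the inequalities defining tameness and the scaling of $z$ on every $x^j$ of the examples concerned. The calculations in steps 1 and 2 then hold with $x$ equal to the minimizing $x^j$, and steps 3–5 are unchanged.

## V. Analytic Bounds

**Theorem 2:** If $\beta>0$, the probability that the pocket is nonoptimal at some iteration from $n$ onward is $O(n^{-\gamma}\ln n)$, where

$$\gamma=\frac{\ln(\alpha/\beta)}{\ln\bigl(1/(\alpha\beta)\bigr)}.$$

*Proof:* In step 5 of the Appendix take $\theta=\sqrt{\alpha\beta}$ and $R=\lfloor \ln n/\ln(1/\theta)\rfloor$. The probability is at most

$$\sum_{r\ge R}\varepsilon_r=O\bigl(R(\beta/\alpha)^{R/2}\bigr)=O(n^{-\gamma}\ln n).\qquad\square$$

The implied constant depends on the training set and the sampling probabilities. It can be enormous, so the bound does not promise fast learning.

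## VI. Discussion

Two ideas are kept from Gallant [1]. One is to steer the perceptron using only examples that a fixed optimal vector classifies correctly. The other is to choose a run length that optimal weights reach and other weights do not.

The tools are also classical. The estimate of squared length in step 1 appears in Novikoff's proof of perceptron convergence [8]. The decreasing distance in step 2 is the other standard proof of that theorem [7], and goes back to the relaxation method [9]. Summing expected changes up to a stopping time, as in step 3, is Foster's drift method [10]. Perceptron learning on nonseparable populations has also been studied as a random process by Burton, Dehling, and Venema [11].

What I believe to be new is the use of a bound on the size of the errors in place of a bound on the size of the weights. Step 2 aims at the target $w+z$, where $w$ is the current vector and $z$ is a fixed optimal one. The distance to this target is $\|z\|$ wherever $w$ may be. This is why the cycling theorem is not needed, and why real inputs cost nothing extra.

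## Appendix
## Proof of the Pocket Convergence Theorem

**Theorem 1:** For either version of the algorithm, any finite training set, and any $P<1$, there is an $N$ such that $\Pr\{W_n\text{ is optimal for every }n\ge N\}>P$.

Call $w$ *tame* if $w\cdot x\ge-1/\rho$ for all $x\in D$.

Fix an integer $r\ge1$. Say that an *$r$-run* starts at $t$ and ends at $t+r$ if $\pi_t$ classifies $X_{t+1},\dots,X_{t+r}$ correctly. Call the run optimal if $\pi_t$ is optimal. Let $T$ be the first time an optimal $r$-run ends, with $T=\infty$ if none does. The event $\{T>t\}$ depends only on $X_1,\dots,X_t$.

**1)** *Given $X_1,\dots,X_t$, the expected value of $\|\pi_{t+1}\|^2-\|\pi_t\|^2$ is at most $1$ if $\pi_t$ is tame, and at most $-1$ otherwise.*

Drawing $x$ changes the squared length by $\|x\|^2+2\pi_t\cdot x$ if $\pi_t\cdot x\le0$, and by $0$ otherwise. In both cases the change is at most

$$1+2\min(\pi_t\cdot x,\,0).$$

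The minimum is never positive. If $\pi_t$ is not tame, the minimum is below $-1/\rho$ with probability at least $\rho$, so its mean is below $-1$.

**2)** *There is an integer $m$, independent of $r$ and $t$, such that whenever $\pi_t$ is tame,*

$$\Pr\{T\le t+m+r\mid X_1,\dots,X_t\}\ge\rho^m\alpha^r.$$

Fix an optimal vector $z$, and let $S\subseteq D$ be the examples it classifies correctly. Scale $z$ so that $z\cdot x\ge1+1/\rho$ for all $x\in S$, and put $m=\lfloor\|z\|^2\rfloor$.

Let $u=\pi_t+z$. Tameness gives $u\cdot x\ge1$ for all $x\in S$. If a vector $v$ misclassifies some $x\in S$, then

$$\|v+x-u\|^2=\|v-u\|^2+2v\cdot x-2u\cdot x+\|x\|^2\le\|v-u\|^2-1.$$

Starting from $\pi_t$, present misclassified members of $S$ for as long as there are any. The squared distance to $u$ starts at $\|z\|^2$, so this list has at most $m$ terms. The resulting weights are correct on all of $S$ and are therefore optimal.

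The next draws follow this list with probability at least $\rho^m$. The $r$ draws after that are then all classified correctly with probability $\alpha^r$.

**3)** *For every $n\ge1$,*

$$\Pr\{T>n\}\le\frac{2(m+r)}{n\,\rho^m\alpha^r}.\tag{1}$$

Let $G_t$ be the event that $T>t$ and $\pi_t$ is tame. Apply step 1 on the event $\{T>t\}$ and sum over $t<n$. Since $\pi_0=0$, the squared lengths telescope to give

$$0\le\mathbb E\,\|\pi_{\min(T,n)}\|^2\le\sum_{t=0}^{n-1}\bigl(2\Pr(G_t)-\Pr\{T>t\}\bigr).$$

Hence $n\Pr\{T>n\}\le2\sum_{t<n}\Pr(G_t)$. By step 2,

$$\rho^m\alpha^r\sum_{t<n}\Pr(G_t)\le\sum_{t<n}\Pr\{t<T\le t+m+r\}\le m+r,$$

because each value of $T$ is counted for at most $m+r$ values of $t$. This proves (1).

**4)** *If $T\le n$ and no nonoptimal $r$-run starts before $n$, then $W_n$ is optimal.*

The counter $\mathrm{run}_W$ records the length of a run made by $W$. So through iteration $n$, a nonoptimal $W$ always has $\mathrm{run}_W<r$. At iteration $T$ the vector $\pi$ is optimal and reaches $\mathrm{run}_\pi\ge r$.

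Without the ratchet, $\mathrm{run}_W\ge r$ from then on, so $W_n$ is optimal. With the ratchet, either $W$ is already optimal or $\pi$ passes both tests and replaces it. The ratchet then keeps these optimal weights forever.

**5)** *The probability of a nonoptimal pocket at any iteration from $N$ onward tends to $0$ as $N\to\infty$.*

Fix $\theta$ with $\beta<\theta<\alpha$, and consider the block of integers $n$ with $\theta^{-r}\le n<\theta^{-r-1}$. By step 4, the pocket can be nonoptimal in this block only if $T$ exceeds the block's first member or a nonoptimal $r$-run starts before its last.

The first event is bounded by (1). For the second, a nonoptimal $r$-run starts at any given time with probability at most $\beta^r$. The probability of a nonoptimal pocket anywhere in the block is therefore at most

$$\varepsilon_r=\frac{2(m+r)}{\rho^m}\left(\frac{\theta}{\alpha}\right)^r+\frac1\theta\left(\frac{\beta}{\theta}\right)^r.$$

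This holds for every $r\ge1$, and $\sum_r\varepsilon_r$ converges because both ratios are below 1. Choose $R\ge1$ with $\sum_{r\ge R}\varepsilon_r<1-P$, and take $N=\lceil\theta^{-R}\rceil$. The blocks with $r\ge R$ cover every $n\ge N$, which proves the theorem. $\square$
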